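\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\vt}{\vartheta}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}

\title{The worst-case cost of resolving clustered spectral densities\\
by the Lanczos method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lanczos method is observed to estimate the spectral density of a Hermitian
matrix, or of a definite pencil, particularly well when the eigenvalues are
clustered. This paper determines how many steps it needs, in exact arithmetic
and in the worst case, when the spectrum lies in $[-1,1]$ and consists of $k$
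clusters of radius $\eps$ at arbitrary positions. The error considered is the
Wasserstein error of the underlying Gaussian quadrature. For fixed $k$, this
error is $O(\eps)$ if and only if at least $2^{k-1}$ steps are taken. When $k$
and $1/\eps$ both tend to infinity, at any relative rate, we find the leading
term of the logarithm of the number of steps needed to reach the error $\eps$.
A transition occurs at $\log^2(1/\eps)$ clusters. If
$k\sim\gamma\log^2(1/\eps)$, the number of steps is $\eps^{-a(\gamma)+o(1)}$,
where the explicit exponent $a(\gamma)$ increases from $0$ to $1$. As an
application, we show that replacing $B^{-1}$ by a polynomial can raise the
number of steps from $k$ to $2^{k-1}$ for a pencil $(A,B)$ with $k$ distinct
eigenvalues.
\end{abstract}

\section{Introduction}\label{sec:intro}
Let $A$ and $B$ be $n\times n$ Hermitian matrices, with $B$ positive definite.
The \emph{spectral density}, or \emph{density of states} (DOS), of the pencil
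$(A,B)$ is the probability measure
\begin{equation}\label{eq:dos}
\phi=\frac1n\sum_{j=1}^n\delta_{\lambda_j},
\end{equation}
where the $\lambda_j$'s are the eigenvalues and $\delta_\lambda$ is the unit
mass at $\lambda$. It serves to count eigenvalues, to cut a spectrum into
slices, and to estimate numerical ranks. The two usual ways of approximating it
are the Kernel Polynomial Method (KPM) and Gaussian quadrature based on the
Lanczos algorithm, see, e.g., \cite{LSY}. For a spectrum in $[-1,1]$, $m$
Lanczos steps leave a quadrature error $O(1/m)$ in the Wasserstein distance,
and this order cannot be improved in general \cite{CTU}.

Xi, Li, and Saad \cite{XLS} extended both methods to pencils and compared them.
On a tight-binding problem whose spectrum has four heavy clusters, they report
an error of $0.0058$ for Lanczos against $0.2734$ for the KPM, and they
attribute the difference to the clusters. Clusters also enter their approach in
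a second way. To avoid factoring $B$ they replace $B^{-1}$ by a polynomial in
$B$, which may split each multiple eigenvalue into a tight cluster. Now $k$
distinct eigenvalues are found exactly in $k$ Lanczos steps, wherever they lie.
This raises the question: \emph{How many steps are needed to compute a DOS made
of $k$ clusters, to an accuracy comparable with the radius $\eps$ of the
clusters?}

We answer this question for the worst positions and weights of the clusters in
$[-1,1]$, in exact arithmetic. For fixed $k$, the number of steps needed for a
quadrature error $O(\eps)$ is exactly $2^{k-1}$. Thus eight steps always
resolve four tight clusters, while seven steps may miss a cluster that holds a
quarter of the eigenvalues. When $k$ and $L=\log(1/\eps)$ both tend to
infinity, the number $m$ of steps needed for the error $\eps$ satisfies
\[
\log m\sim
\begin{cases}
k\log 2, & k\ll\log L,\\
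\sqrt{k\log(L/\sqrt k)}, & \log L\ll k\ll L^2,\\
a(\gamma)L, & k\sim\gamma L^2,\\
L, & k\gg L^2,
\end{cases}
\]
with $0<a(\gamma)<1$. Theorem~\ref{thm:main} gives $a(\gamma)$, as well as a
formula that joins the first two cases. In the worst case, then, a
polylogarithmic number of clusters is almost as costly as an arbitrary
spectrum.

It is well known that $k$ clusters need not behave like $k$ points. For the
conjugate gradient method, see \cite{Jennings,Greenbaum} and the examples in
\cite{CLS}. For Gaussian quadrature, see \cite{OST}. The closest quantitative
result is due to Musco, Musco, and Sidford \cite[Theorem~3]{MMS}. For
$\eta\le1/(20\kappa^2)$, they construct $O(\log\kappa\,\log(1/\eta))$ intervals
of radius $\eta$, around a spectrum of condition number at most $\kappa$, on
which approximating $1/x$ requires a degree $\Omega(\kappa^{1/5})$. The use of
clusters spread over many scales, and the sufficiency of a squared logarithm of
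them for a polynomial lower bound, therefore go back to that paper. It does not
determine the exponent, or give a matching upper bound in terms of the number
of intervals. Kelner et al.\ \cite{Kelner} bound the cost of gradient methods
on widely separated spectral bands by a product over the bands. For the DOS,
Bhattacharjee et al.\ \cite{BJMMR} prove that Lanczos benefits from the
implicit deflation of a few large eigenvalues. To our knowledge, neither the
exact step count nor the sharp asymptotics above have appeared before.

The paper has the following structure. Section~\ref{sec:lan} defines the error
and bounds it by test polynomials. Section~\ref{sec:fixed} treats a fixed
number of clusters. Section~\ref{sec:grow} states the result for growing $k$
and reduces it to an extremal problem for Green functions, which is solved in
Section~\ref{sec:ext}. Section~\ref{sec:app} gives two applications and
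Section~\ref{sec:conc} concludes.

\section{The Lanczos method on clustered spectra}\label{sec:lan}
\subsection{Background: Gaussian quadrature and the error measure}
Let $u_1,\dots,u_n$ be $B$-orthonormal eigenvectors. A starting vector $w$ with
$w^*Bw=1$ defines the probability measure
$\mu=\sum_j|u_j^*Bw|^2\delta_{\lambda_j}$, which equals $\phi$ when all the
weights are equal. After $m$ steps, the Lanczos algorithm for $B^{-1}A$ in the
$B$-inner product yields the Gaussian rule $\mu_m$ of $\mu$ \cite{LSY,XLS}.
This is the probability measure on $m$ points that has the same moments as
$\mu$ up to degree $2m-1$. Its nodes $\theta_1<\dots<\theta_m$ are the Ritz
values, and they lie in the convex hull of the support of $\mu$. If $\mu$ has
at most $m$ points, then $\mu_m=\mu$.

With $F_\mu(x)=\mu((-\infty,x])$, the Wasserstein distance is
\[
W(\mu,\sigma)=\int_\R|F_\mu-F_\sigma|\,dx
=\sup_{f\ \text{$1$-Lipschitz}}\int f\,d(\mu-\sigma).
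\]
Let $\mathcal M(k,\eps)$ be the set of finitely supported probability measures
on $[-1,1]$ whose support can be covered by $k$ closed intervals of radius
$\eps$. We study
\begin{equation}\label{eq:def}
e_m(k,\eps)=\sup_{\mu\in\mathcal M(k,\eps)}W(\mu,\mu_m),\qquad
m(k,\eps)=\min\{m\ge1:\ e_m(k,\eps)\le\eps\}.
\end{equation}
Jackson's theorem gives $e_m\le C/m$, see \cite{CTU}. Hence
$m(k,\eps)\le C/\eps$ for all $k$ and all $\eps\le1$.

The supremum is the same if only measures of the form \eqref{eq:dos} are
allowed, because multiplicities produce all rational weights and $\mu_m$
depends continuously on positive weights. In practice the rules of $s$ random
vectors $w=B^{-1/2}v$ are averaged, with $v$ uniform on the unit sphere. Then
$F_\mu(x)$ is a beta variable with mean $F_\phi(x)$ and variance at most
$1/(2n)$, so the expected total error is at most $e_m+\sqrt{2/(ns)}$. The
second term does not depend on $m$ and will not be discussed further.

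\subsection{Bounding the error by test polynomials}
The following lemma is a variant of the Chebyshev--Markov--Stieltjes
inequalities. The classical form allows test polynomials of degree $m-1$, and
the exact count in Section~\ref{sec:fixed} requires degree $m$. We gain this
degree by averaging a majorant and a minorant, as is done for entire functions
in \cite{Vaaler}.

\begin{lemma}\label{lem:cms}
Let $x\in\R$, and let $P$ be a polynomial of degree at most $m$ with only real
zeros and with $P(x)=1$. Then
\[
|F_\mu(x)-F_{\mu_m}(x)|\le2\int P^2d\mu .
\]
\end{lemma}
\begin{proof}
We may assume that $\mu_m\ne\mu$, that $N=\deg P\ge1$ and, by continuity, that
the zeros $t_1,\dots,t_N$ are simple. Let $\chi$ be the indicator function of
$(-\infty,x]$. Define $q_\pm$, of degree at most $2N$, by
\[
q_\pm(t_l)=\chi(t_l),\qquad q_\pm'(t_l)=0,\qquad q_+(x)=1,\qquad q_-(x)=0 .
\]
Then $q_-\le\chi\le q_+$ on $\R$, by the argument of Markov and Stieltjes
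\cite[\S3.411]{Szego}. Indeed, unless $q_+\equiv1$, the $t_l$'s and Rolle's
theorem account for all $2N-1$ zeros of $q_+'$. It follows that $q_+$ decreases
from $x$ to the next $t_l$ and that its local minima are the $t_l$'s. The case
of $q_-$ is symmetric. Also $q_+-q_-=P^2$.

Since $q_+\ge0$ and $q_-\le1$ on $\R$, the coefficient of $t^{2N}$ is
nonnegative in $q_+$ and nonpositive in $q_-$. Some convex combination $q$ of
the two thus has degree at most $2m-1$, and $|\chi-q|\le P^2$. Therefore
\[
|F_\mu(x)-F_{\mu_m}(x)|=\Big|\int(\chi-q)\,d(\mu-\mu_m)\Big|
\le\int P^2d\mu+\int P^2d\mu_m .
\]
Finally, $P^2$ is a nonnegative multiple of $\prod_l(t-\theta_l)^2$ plus a
polynomial of degree at most $2m-1$. Hence $\int P^2d\mu_m\le\int P^2d\mu$.
\end{proof}

Gaussian rules commute with affine changes of variable. In the proofs below we
divide the variable by $\eps$, so that the clusters become intervals
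$I_j=[c_j-1,c_j+1]$.

\section{A fixed number of clusters}\label{sec:fixed}
In this section $C_k$ denotes a positive constant that depends only on $k$. The
upper bound uses the familiar device of placing repeated zeros at distant
clusters, compare \cite{Jennings,Greenbaum,Kelner}.

\begin{theorem}\label{thm:suff}
If $m\ge2^{k-1}$, then $W(\mu,\mu_m)\le C_k\eps$ for every probability measure
$\mu$ supported on $k$ intervals of radius $\eps$.
\end{theorem}
\begin{proof}
Rescale, fix $x$, and label the clusters so that $d_j=|x-c_j|$ increases with
$j$. Suppose that $d_1\ge1$. Put $p_1=1$ and
$p_j=p_1+\dots+p_{j-1}=2^{j-2}$ for $j\ge2$. The polynomial
\[
P(t)=\prod_{l=1}^k\Big(\frac{t-c_l}{x-c_l}\Big)^{p_l}
\]
has degree $N=2^{k-1}$. For $t\in I_j$ we have $|t-c_j|\le1$ and
$|t-c_l|\le3\max(d_j,d_l)$, so
\[
|P(t)|\le3^N d_j^{-p_j}\prod_{l<j}(d_j/d_l)^{p_l}\le3^N/d_1 .
\]
Lemma~\ref{lem:cms} gives $|F_\mu(x)-F_{\mu_m}(x)|\le2\cdot9^N/d_1^2$. The
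integral of this bound over $\{x:d_1\ge1\}$ is at most $4k\,9^N$. The remaining
$x$'s form a set of length at most $2k$, on which the bound $1$ applies.
\end{proof}

The next theorem shows that not a single step can be saved.

\begin{theorem}\label{thm:nec}
Let $k\ge2$, $m<2^{k-1}$, and $\beta_k=2^{-k(k-2)}$. For all sufficiently small
$\eps$ there is a DOS $\mu\in\mathcal M(k,\eps)$, with the same number of
eigenvalues in each of its $k$ clusters, such that one cluster lies at a
distance at least $\eps^{1-\beta_k}/C_k$ from every node of $\mu_m$. In
particular, $e_m(k,\eps)/\eps\to\infty$ as $\eps\to0$.
\end{theorem}
\begin{proof}
Let $\sigma$ be the uniform measure on $2^{k-1}$ fixed distinct points of
$[-1,1]$. Then $\int r^2d\sigma\ge1/C_k$ for every real monic $r$ of degree
less than $2^{k-1}$. In the rescaled variable, let $\mu$ be the average of the
translates of $\sigma$ by
\[
c_1=0,\qquad c_2=D,\qquad c_{j+1}=c_j^{2^k}\quad(2\le j<k).
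\]
Choose $D$ so that $\eps(c_k+1)=1/2$. Then $D\ge\eps^{-\beta_k}/C_k$.

For $2\le j\le k$, let $n_j$ be the number of nodes that do not exceed $2c_j$,
so that $n_k=m$. We claim that $n_{j+1}\ge2n_j$ when $D$ is large. Suppose
instead that $n_{j+1}\le2s-1$, where $s=n_j\ge1$. Set
\[
q(t)=(t-\theta_s)\prod_{l\ne s}(t-\theta_l)^2,\qquad
r(t)=\prod_{s<l\le n_{j+1}}(t-\theta_l),\qquad
\Pi=\prod_{l>n_{j+1}}\theta_l^2 .
\]
The polynomial $q$ has degree $2m-1$ and vanishes at all nodes, so
$\int q\,d\mu=0$. If $l>n_{j+1}$ and $-1\le t\le c_{j+1}+1$, then
$\theta_l/4\le|t-\theta_l|\le2\theta_l$. On the support of $\mu$, $q$ can be
negative only for $-1\le t\le2c_j$. There, since $\deg r\le s-1$,
\[
|q(t)|\le C_k\,c_j^{2s-1}c_{j+1}^{2s-2}\,\Pi .
\]
On $I_{j+1}$ we have $q\ge c_{j+1}^{2s-1}r^2\,\Pi/C_k$, so this cluster
contributes at least $c_{j+1}^{2s-1}\Pi/C_k$ to the integral. Hence
$c_{j+1}\le C_kc_j^{2s-1}$. This is false for large $D$, because $2s-1<2^k$.

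The claim gives $2^{k-2}n_2\le m<2^{k-1}$, so at most one node lies in
$(-\infty,2D]$. One of the points $0$ and $D$ is therefore at a distance at
least $D/2$ from all nodes. Its cluster has mass $1/k$, so
$W(\mu,\mu_m)\ge(D/2-1)/k$. Multiplying by $\eps$ completes the proof.
\end{proof}

The proof shows where the steps go. Each new cluster, together with the gap
before it, attracts at least as many Ritz values as everything to its left.
Such configurations need an extremely small $\eps$, so for a given $\eps$ the
doubling must eventually slow down. This is examined next.

\section{A growing number of clusters}\label{sec:grow}
\subsection{The number of steps}
Define
\[
\Theta(u)=\log\big(1+\sqrt{1-e^{-u}}\big),\qquad
G(t)=\frac{2t}{\pi}\tan\frac{\pi t}{2},\qquad
J(t)=\int_t^1\frac{ds}{G'(s)},
\]
and let the function $a(\gamma)$ be given in parametric form by
\begin{equation}\label{eq:a}
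\gamma=\tfrac12\big[G(t)+G'(t)^2J(t)\big],\qquad
a=t+G'(t)J(t),\qquad 0<t<1 .
\end{equation}
We will see in Section~\ref{sec:many} that $a$ is an increasing bijection from
$(0,\infty)$ onto $(0,1)$. The function $\Theta$ is increasing and concave,
with $\Theta(u)\sim\sqrt u$ as $u\to0$ and $\Theta(\infty)=\log2$.

\begin{theorem}\label{thm:main}
Let $k\to\infty$ and $L=\log(1/\eps)\to\infty$.
\begin{enumerate}
\item[(i)] If $k/L^2\to0$, then
$\log m(k,\eps)\sim k\,\Theta(\Lambda/k)$, where $\Lambda=\log(L/\sqrt k)$.
\item[(ii)] If $k/L^2\to\gamma\in(0,\infty)$, then
$\log m(k,\eps)\sim a(\gamma)L$.
\item[(iii)] If $k/L^2\to\infty$, then $\log m(k,\eps)\sim L$.
\end{enumerate}
\end{theorem}

The proof occupies the rest of this section and the next one.

\subsection{Background: Green functions}
Potential theory is a standard tool for Krylov methods \cite{DTT}, and we refer
to \cite{Ransford,ST} for the facts used here. From now on $c$ and $C$ denote
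positive constants, which are absolute unless stated otherwise.

Let $K$ be a finite union of closed intervals of length $2$, and let $\nu$ be
its equilibrium measure. The Green function
\[
g(z)=g_K(z)=\int\log|z-s|\,d\nu(s)-\log\operatorname{cap}K
\]
is continuous and subharmonic, vanishes on $K$, and is positive and harmonic
elsewhere. It decreases when $K$ grows. Clearly $g(t+\ii y)$ is even in $y$ and
increases with $|y|$, and
\begin{equation}\label{eq:vert}
g(t+\ii y)=\frac12\int\log\Big(1+\frac{y^2}{(t-s)^2}\Big)d\nu(s)
\qquad(t\in K).
\end{equation}
By the Poisson representation in the upper half-plane, $g(t+\ii y)/y$ decreases
for $y>0$. At an interior point of $K$ its limit as $y\to0$ is $\pi\nu'(t)$.
Together with Harnack's inequality, these facts give
\begin{equation}\label{eq:harn}
\pi\nu'(t)\ge g(t+\ii),\qquad
\max_{|z|\le r}g(z)\le Cg(\ii r),\qquad
g(\ii r)\le r\,g(\ii)\quad(r\ge1).
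\end{equation}
The quantity that governs the number of steps is
\[
\Gamma(k,L)=\sup_K\frac1{g_K(\ii)},
\]
where $K$ ranges over the nonempty unions of at most $k$ closed intervals of
length $2$ in $[-e^L,e^L]$. Comparison with $[-1,1]$ and $[-e^L,e^L]$ shows
that $1<\Gamma(k,L)<\infty$.

\subsection{Bounds involving the Green function}
We first construct test polynomials by the usual method of splitting an
equilibrium measure into equal masses, see \cite{ST}.

\begin{lemma}\label{lem:filter}
Let $k,L\ge3$, $R=e^L$, and $\Gamma=\Gamma(k+2,L+2)$. Let $K$ be the union of
$k$ intervals $I_j$ with $|c_j|\le R$. If $|x|\le R+1$ and $1/40\le d\le2R$,
there is a polynomial $P$ with only real zeros and of degree at most
$C\Gamma\log(k\Gamma)$, such that $P(x)=1$ and
\[
|P(t)|\le\frac1{10k(2+d)}\qquad\text{for }t\in K,\ |t-x|\ge d .
\]
\end{lemma}
\begin{proof}
Translate so that $x=0$. Let $E$ consist of $I=[d,d+2]$, of $-I$, and of those
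$I_j$ that miss $(-d,d)$. Then $E\supset K\setminus(-d,d)$, and the diameter of
$E$ is at most $6R+6\le e^{L+2}$. Let $g$ and $\nu$ belong to $E$. Applying the
definition of $\Gamma$ to translates of $E$, we get $g(t+\ii)\ge1/\Gamma$ for
$t\in E$. Hence $\nu(I)\ge2/(\pi\Gamma)$ by \eqref{eq:harn}. Harnack's
inequality in $\mathbb C\setminus\{t\in\R:|t|\ge d\}$ and \eqref{eq:vert} give
\begin{equation}\label{eq:g0}
g(0)\ge c\,g(d+\ii d)\ge c\,\nu(I)\log(1+d^2/4)\ge c\log(2+d)/\Gamma .
\end{equation}

For an integer $N\ge11\Gamma$, choose $t_1,\dots,t_N\in E$ with
$F_\nu(t_l)=(l-\frac12)/N$, and put $Q(z)=\prod_l(1-z/t_l)$. The counting
function of the $t_l$'s differs from $NF_\nu$ by at most $1/2$. Consequently
$I$ contains at least six of them, and
\[
\Big|\sum_lf(t_l)-N\int f\,d\nu\Big|\le\tfrac12\operatorname{Var}f
\]
for every continuous $f$ of bounded variation. For $t\in E$ and
$z=t+\ii N^{-2}$, take $f(s)=\log\big(|s-z|/\max(|s|,d)\big)$. On each of the
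three intervals separated by $\pm d$, the function $e^{2f}$ is a quadratic in
$s$ or in $1/s$. Thus $f$ has at most six monotone pieces. Since $|t|\ge1/40$,
we also have $(C|t|N^2)^{-1}\le e^f\le C|t|$. Comparison with an interval of
length $2$ that contains $t$ gives $g(z)\le C/N$. Therefore
\[
|Q(z)|\le(C|t|N)^6e^{N(g(z)-g(0))}\le C|t|^6N^6e^{-Ng(0)} .
\]
Obtain $P$ from $Q$ by deleting six factors $1-z/s$ with $s\in I$. Considering
separately $|t|\le2(d+2)$ and $|t|>2(d+2)$, we see that each of them has
modulus at least $|t|/(2N^2(d+2)^2)$. As the zeros of $P$ are real,
\eqref{eq:g0} yields
\[
|P(t)|\le|P(z)|\le CN^{18}(2+d)^{12-cN/\Gamma}.
\]
Take $N=\lceil C_1\Gamma\log(k\Gamma)\rceil$ with a large enough absolute
constant $C_1$.
\end{proof}

\begin{proposition}\label{prop:red}
Let $k\ge3$, $L=\log(1/\eps)\ge3$, and $\Gamma=\Gamma(k+2,L+2)$. Then
\[
c\,\Gamma(k-2,L)\le m(k,\eps)\le C\,\Gamma\log(k\Gamma).
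\]
\end{proposition}
\begin{proof}
After rescaling, $\mu$ is supported in $K\cap[-R,R]$, with $K$ and $R$ as in
Lemma~\ref{lem:filter}. Let $m$ be at least the degree bound of that lemma. The
function $\Delta=F_\mu-F_{\mu_m}$ vanishes outside $[-R,R]$, and we must show
that $\int|\Delta|\le1$.

If $|x|\le R$ and $d=\dist(x,K)\ge1$, then Lemmas~\ref{lem:cms}
and~\ref{lem:filter} give $|\Delta(x)|\le2/(10k(2+d))^2$. These points
contribute less than $1/10$ to the integral.

For the other points, divide $\R$ into closed cells $S_l$ of length $1/20$.
Apply Lemma~\ref{lem:filter} at the midpoint of $S_l$ with $d=1/40$, and let
$x_l$ maximize $|P|$ on $S_l$. Lemma~\ref{lem:cms}, applied to $P/P(x_l)$,
gives $|\Delta(x_l)|\le2\mu(S_l)+1/(200k^2)$. Every $x\in S_l$ lies between
$x_{l-1}$ and $x_{l+1}$. Since $F_{\mu_m}$ is monotone,
\[
|\Delta(x)|\le3\mu(S_{l-1}\cup S_l\cup S_{l+1})+1/(200k^2).
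\]
The cells needed have total length at most $5k$, and each point belongs to at
most four of these triples. Their contribution is at most $12/20+1/40$. This
proves the upper bound.

For the lower bound, let $K$ be admissible in the definition of
$\Gamma(k-2,L)$. By \eqref{eq:harn}, $Ng_K\le1$ on the disk $|z|\le200$ if
$N=\lfloor c/g_K(\ii)\rfloor$ and $c$ is small. Put $K'=K\cup\{0,8\}$ and
$f(t)=\max(0,8-|t|)$. Suppose that a real polynomial $p$ of degree at most $N$
satisfies $|p-f|\le2$ on $K'$. The Bernstein--Walsh inequality
$|p(z)|\le e^{Ng_K(z)}\max_K|p|$ gives $|p|\le10e$ on the disk. By Schwarz's
lemma, $|p(0)-p(8)|\le20e\cdot8/200<4$. This contradicts $p(0)\ge6$ and
$p(8)\le2$.

The error of best approximation to $f$ on $K'$ thus exceeds $2$. By the
alternation theorem, there is a signed measure on $N+2$ points of $K'$, of
total variation $2$, that annihilates the polynomials of degree at most $N$ and
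gives $f$ an integral larger than $4$. Its positive and negative parts are
probability measures $\mu^\pm$ on at most $k$ clusters, with the same moments
up to degree $N$ and with $W(\mu^+,\mu^-)>4$. If $2m\le N$ they have the same
Gaussian rule, which is at a distance greater than $2$ from one of them. Hence
$2m(k,\eps)\ge N+1\ge c/g_K(\ii)$.
\end{proof}

The lower bound applies equally to any other method that uses only the moments
of $\mu$ up to degree $2m$.

\section{Analysis of the extremal problem}\label{sec:ext}
We now determine how small $g_K(\ii)$ can be when $K$ has $k$ intervals.
Lower bounds for $\Gamma$ will come from the following comparison. Suppose that
$0\notin K$, and spread a positive mass over each interval of $K$ according to
its arcsine distribution. Call the resulting measure $\sigma$ and set
$U(z)=\int\log|1-z/s|\,d\sigma(s)$. Then
\begin{equation}\label{eq:comp}
U\ge-b\ \text{ on }K\quad\Longrightarrow\quad
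g_K(\ii)\le\frac{U(\ii)+b}{\sigma(K)} .
\end{equation}
Indeed, $U+b-\sigma(K)g_K$ is continuous, harmonic off $K$ including at
infinity, and nonnegative on $K$. Recall also that
$\int\log|t-s|\,d\sigma_j(s)=-\log2$ for $t\in I_j$, where $\sigma_j$ is the
arcsine distribution of $I_j$.

\subsection{Few clusters}
When $k=O(\log L)$, the problem reduces to a recurrence with one step for each
cluster.

\begin{proposition}\label{prop:few}
If $k\to\infty$ and $(\log L)/k\to u\in(0,\infty]$, then
$\log\Gamma(k,L)\sim k\,\Theta(u)$.
\end{proposition}
\begin{proof}
\emph{Upper bound.} Let $K$ be admissible, and let $V(h)$ be the mean of $g$ on
the circle $|z|=e^h$. Then $V$ is positive, increasing and convex, with
$V'(h)=\nu([-e^h,e^h])$ and $V'(L)=1$. By \eqref{eq:harn} and Harnack's
inequality, $V(h)$ is comparable with $g(\ii e^h)$. Thus $V(h+1)\le CV(h)$ and
$V'(h)\le CV(h)$ for $h\ge0$.

For $|c_j|\ge3$, put $h_j=\log(|c_j|-1)$ and $\omega_j=\nu(I_j)$. Formula
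\eqref{eq:vert} and the Poisson bound for nonnegative subharmonic functions give
\begin{equation}\label{eq:mass}
\omega_jh_j\le g(c_j+\ii e^{h_j})\le\frac{e^s+2}{e^s-2}\,V(h_j+s)
\qquad(s\ge1).
\end{equation}
In particular $\omega_j\le CV(h_j)/h_j$.

We first show that the scales below $h_0=k^{5/4}$ are negligible. The function
$v=V'/V$ satisfies $v^2=V''/V-v'$. By the last bound on $\omega_j$,
\[
\int_{k^{3/4}}^{h_0}v^2\,dh\le C+Ck/k^{3/4}.
\]
Use the Cauchy--Schwarz inequality on this range, and $v\le C$ on
$[0,k^{3/4}]$. This gives $\int_0^{h_0}v\le Ck^{3/4}$, and so
\begin{equation}\label{eq:S0}
S_0:=\max\{V(h_0),V'(h_0+1)\}\le e^{Ck^{3/4}}g(\ii).
\end{equation}
Next, for large $h$, convexity gives $V'(h/2)\le2V(h)/h$. Adding the masses of
the intervals that meet $e^{h/2}<|t|\le e^h$, we get $V'(h)\le CkV(h)/h$. Thus
$v\le Ck^{-1/4}$ beyond $h_0$. Taking $s=\log k$ in \eqref{eq:mass} now yields
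\[
\omega_j\le(1+\eta)V(h_j)/h_j\quad\text{if }h_j\ge h_0,
\qquad \eta=Ck^{-1/4}\log k .
\]
Relabel these heights as $h_1\le\dots\le h_p\le L$, with $p\le k$. Starting
from $V_0=h_0S_0/2$, define
\[
V_j=V_{j-1}+S_{j-1}(h_j-h_{j-1}),\qquad S_j=S_{j-1}+(1+\eta)V_j/h_j .
\]
Since $V'(h)\le S_0+\sum_{1\le j\le p,\ h_j\le h}\omega_j$, induction gives
$V(h_j)\le V_j$, and then $1=V'(L)\le S_p$.

Put $y_j=V_j/(h_jS_{j-1})$ and $Z_j=h_jS_j-V_j$. Then $Z_0=h_0S_0/2$ and
\[
Z_{j-1}=h_jS_{j-1}(1-y_j),\qquad Z_j=h_jS_{j-1}(1+\eta y_j),\qquad
\frac{S_j}{S_{j-1}}\le(1+y_j)(1+\eta y_j).
\]
All $Z_j$ are positive, so $0<y_j<1$. Moreover
$S_j/Z_j\le(1-y_j^2)S_{j-1}/Z_{j-1}$. As $S_0/Z_0\le1$ and $S_p/Z_p\ge1/L$, the
numbers $u_j=-\log(1-y_j^2)$ have sum at most $\log L$. Since
$\log(1+y_j)=\Theta(u_j)$ and $\Theta(0)=0$, concavity gives
\[
0\le\log S_p\le\log S_0+k\eta+k\,\Theta\big((\log L)/k\big).
\]
With \eqref{eq:S0}, this shows that $-\log g(\ii)\le k\Theta(u)+o(k)$,
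uniformly in $K$.

\emph{Lower bound.} Fix $1<r<e^u$ and $1<q<1+\sqrt{1-1/r}$. Constants may
depend on $r$ and $q$. The condition on $q$ implies that
\begin{equation}\label{eq:series}
\sum_{l\ge1}q^{-l}(1-r^{-l})=\frac1{q-1}-\frac1{qr-1}>1 .
\end{equation}
For $1\le j\le k$, put $h_j=k^2r^j$ and $c_j=e^{h_j}$, and give $I_j$ the mass
$q^j$. For large $k$ the set $K$ is admissible. Let $t\in I_j$. The intervals
to the right of $I_j$ contribute $O(q^ke^{-(r-1)k^2})=o(1)$ to $U(t)$.
Therefore
\[
U(t)\ge q^jh_j\Big[\sum_{l=1}^{j-1}q^{-l}(1-r^{-l})-1\Big]-Cq^j .
\]
By \eqref{eq:series}, this is nonnegative when $k$ is large and $j$ exceeds a
fixed index. For the other $j$ it is at least $-Ck^2$. Also $U(\ii)=o(1)$, so
\eqref{eq:comp} gives $g_K(\ii)\le Ck^2q^{-k}$. Finally, $\log q$ can be taken
arbitrarily close to $\Theta(u)$.
\end{proof}

\subsection{Many clusters}\label{sec:many}
Throughout this subsection we assume that
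\begin{equation}\label{eq:regime}
L\to\infty,\qquad k/\log L\to\infty,\qquad k/L^2\to\gamma\in[0,\infty).
\end{equation}
The following picture motivates the definitions, but is not used in the proofs.
To make $g$ grow like $|z|^\alpha$ near $|z|=e^h$ takes about $hG(\alpha)$
intervals per unit of $h$. One should therefore maximize $\int\alpha\,dh$
subject to $\int hG(\alpha)\,dh=k$.

The power series of $G$ starts with $t^2$ and has nonnegative coefficients.
Hence $G'$ is an increasing bijection from $[0,1)$ onto $[0,\infty)$, and
$t^2\le G\le tG'/2$ and $G'\le tG''$. Put $\alpha_*(s)=(G')^{-1}(1/s)$. This
function decreases from $1$ to $0$, and $\alpha_*(s)\sim1/(2s)$ as
$s\to\infty$. Define $\xi>0$, $\alpha$ and $\Psi$ by
\begin{equation}\label{eq:alpha}
\alpha(h)=\alpha_*(h/\xi),\qquad \int_0^LhG(\alpha(h))\,dh=k,\qquad
\Psi=\int_0^L\alpha(h)\,dh .
\end{equation}
Then $hG'(\alpha)=\xi$ and $0\le-h\alpha'\le\alpha$. In particular
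$h\alpha(h)$ is nondecreasing. With $X=L/\xi$,
\begin{equation}\label{eq:X}
\frac k{L^2}=\int_0^1sG(\alpha_*(Xs))\,ds,\qquad
\frac\Psi L=\int_0^1\alpha_*(Xs)\,ds .
\end{equation}
As $X$ increases, the first integral decreases continuously from $\infty$ to
$0$, so $\xi$ is well defined. The second decreases from $1$ to $0$.
Integration by parts turns \eqref{eq:X} into \eqref{eq:a}, with
$t=\alpha_*(X)$. This proves the stated properties of $a$, and
\begin{equation}\label{eq:Psi1}
\Psi=a(k/L^2)\,L .
\end{equation}
If $\gamma=0$, then $X\to\infty$, $k\sim\frac14\xi^2\log X$, and
$\Psi\sim\frac12\xi\log X$. It follows that $\log X\sim\Lambda$ and
\begin{equation}\label{eq:Psi2}
\Psi\sim\sqrt{k\Lambda}\qquad(\gamma=0).
\end{equation}
Whether or not $\gamma=0$, these formulas and \eqref{eq:regime} imply
\begin{equation}\label{eq:sizes}
\xi\to\infty,\qquad \xi=O(\Psi),\qquad \xi\Psi\asymp k,\qquad \Psi=o(k).
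\end{equation}

In the next two proofs we fix a small $\eta>0$ and put $h_0=\eta\xi<L$. Then
$\alpha\le\alpha_*(\eta)<1$ and $h\alpha(h)\to\infty$, uniformly for
$h\ge h_0$. The constants $c,C$ and the terms $o(\cdot)$ may depend on $\eta$.
The constants implied in \eqref{eq:sizes} do not.

For the upper bound we integrate the equation for $\log g$ against a weight and
complete squares, in the manner of Agmon's estimates \cite{Agmon}. The weight
is chosen so that every interval costs the same amount, wherever it lies.

\begin{proposition}\label{prop:up}
Under \eqref{eq:regime}, $\log\Gamma(k,L)\le(1+o(1))\Psi$.
\end{proposition}
\begin{proof}
Let $K$ be admissible. Use the conformal coordinates $z=\ii e^{h+\ii\vt}$ on
the rectangle $h_0<h<H=L+1$, $|\vt|<\pi/2$. The function $w=\log g$ satisfies
$w_{hh}+w_{\vt\vt}=-|\nabla w|^2$. Put
\[
\vt_0=(1-\eta)\pi/2,\qquad \beta(h)=\alpha(h)/(1-\eta),
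\]
so that $\beta\vt_0=\pi\alpha/2$. We call the part $|\vt|\le\vt_0$ of the
rectangle the sector, and the rest the wedges.

For each center with $|c_j|\ge e^{h_0}/2$, let $r_j=\frac12|c_j|\cos\vt_0$. Let
$\zeta_j$ equal $0$ for $|z-c_j|\le2$, equal $1$ for $|z-c_j|\ge r_j$, and be
linear in $\log|z-c_j|$ in between. Put $\zeta=\min(1,\min_j\zeta_j)$, which
equals $1$ on the sector. Define the Lipschitz weight
\[
\rho=h\,\frac{\cos^2(\beta\vt)}{\cos^2(\beta\vt_0)}\ \text{ on the sector},
\qquad \rho=h\,\zeta^2\ \text{ on the wedges}.
\]
It vanishes near $K$, and by symmetry $w_\vt=0$ on $\R\setminus K$. Green's
formula gives
\begin{equation}\label{eq:green}
\iint\big(\rho|\nabla w|^2-\nabla\rho\cdot\nabla w\big)\,dh\,d\vt
=\int_{h=h_0}\rho w_h\,d\vt-\int_{h=H}\rho w_h\,d\vt .
\end{equation}

\emph{The boundary.} On $h=H$ we have $w_h\ge0$, because $K$ lies inside this
circle. Where $\rho\ne0$ we have
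$\dist(z,K)\ge\max(1,\operatorname{Im}z)$. Harnack's gradient bound then gives
$|w_h|\le2\min(e^h,1/\cos\vt)$. So the right side of \eqref{eq:green} is at
most $4h_0^2+Ch_0=4\eta^2\xi^2+o(k)$.

\emph{The wedges.} The integrand in \eqref{eq:green} is at least
$-|\nabla\sqrt\rho|^2$. The Dirichlet integral of $\zeta_j$ over the upper
half-plane is $\pi/\log(r_j/2)$, and $h=(1+o(1))\log(r_j/2)$ wherever
$\zeta_j<1$. Hence $\iint h|\nabla\zeta|^2\le(1+o(1))\pi k$. Now
$|\nabla\sqrt\rho|\le\sqrt h\,|\nabla\zeta|+h^{-1/2}$ and
$\int_{h_0}^Hdh/h=o(k)$. Thus the wedges contribute at least $-\pi k-o(k)$.

\emph{The sector.} Completing squares gives
\[
\rho w_\vt^2-\rho_\vt w_\vt\ge-\rho\beta^2\tan^2(\beta\vt),\qquad
\rho w_h^2-\rho_hw_h\ge2\beta\rho w_h-\frac{(2\beta\rho+\rho_h)^2}{4\rho}.
\]
The integrand is therefore at least
\begin{equation}\label{eq:sector}
2\beta\rho w_h-\frac{h\beta^2}{\cos^2(\beta\vt_0)}
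-\beta\rho_h-\frac{\rho_h^2}{4\rho}.
\end{equation}
Since $|\rho_h|\le C$ and $\rho\ge h$, the last two terms integrate to
$O(\Psi+\log L)=o(k)$. With $x=\pi\alpha/2$ we have
$\pi G'(\alpha)=(2x+\sin2x)/\cos^2x$ and
$\pi(\alpha G'(\alpha)-G(\alpha))=2\alpha x/\cos^2x$. Using $hG'(\alpha)=\xi$,
we obtain
\[
\int_{-\vt_0}^{\vt_0}2\beta\rho\,d\vt=\pi\xi,\qquad
\int_{-\vt_0}^{\vt_0}\frac{h\beta^2\,d\vt}{\cos^2(\beta\vt_0)}
=\frac{\pi\,(\xi\alpha-hG(\alpha))}{1-\eta}.
\]
The second expression is nonnegative for all $h>0$. By \eqref{eq:alpha}, its
integral over $[h_0,H]$ is at most $\pi(\xi\Psi-k)/(1-\eta)+o(k)$.

By the first identity, $p=2\beta\rho/(\pi\xi)$ is the probability density in
$\vt$ proportional to $\cos^2(\beta\vt)$. Thus $\int p_h\,d\vt=0$, and
$\iint|p_h|\le C$ because $\beta$ is monotone and bounded. Harnack's inequality
gives $|w(h,\vt)-w(h,0)|\le C$ on the sector. Integrating by parts in $h$, we
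find that the first term of \eqref{eq:sector} has the integral
\[
\pi\xi\iint p\,w_h=\pi\xi\,[w(H,0)-w(h_0,0)+O(1)] .
\]

Insert these estimates in \eqref{eq:green}, divide by $\pi\xi$, and use
\eqref{eq:sizes}. The result is
\[
w(H,0)-w(h_0,0)\le\frac{\Psi}{1-\eta}+2\eta^2\xi+o(\Psi),
\]
uniformly in $K$. Comparison with $[-e^L,e^L]$ gives $w(H,0)\ge0$, and
\eqref{eq:harn} gives $w(h_0,0)\le\eta\xi+\log g(\ii)$. Since $\xi=O(\Psi)$ and
$\eta$ is arbitrary, the proposition follows.
\end{proof}

\begin{proposition}\label{prop:low}
Under \eqref{eq:regime}, $\log\Gamma(k,L)\ge(1-o(1))\Psi$.
\end{proposition}
\begin{proof}
This time put $\beta=(1-\eta)\alpha$ and $M(h)=\exp\int_{h_0}^h\beta$. Define
$h_1<h_2<\cdots$ and $\omega_j$ by
\[
\int_{h_{j-1}}^{h_j}hG(\alpha)\,dh=2,\qquad \omega_j=M(h_j)-M(h_{j-1}).
\]
Let $p$ be the last index with $h_p\le L-1$. Let $K$ consist of the intervals
of radius $1$ centered at $\pm e^{h_j}$, $1\le j\le p$, and give both intervals
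of index $j$ the mass $\omega_j$. By \eqref{eq:alpha} we have $2p\le k$, so $K$
is admissible. All terms $o(1)$ below are uniform in $j$.

From $hG(\alpha)\le\xi/2$ we get $h_j-h_{j-1}\ge4/\xi$. From
$G(\alpha)\ge\alpha^2$ we get
$\log(h_j/h_{j-1})\le2/(h_{j-1}\alpha(h_{j-1}))^2$. Hence $h_j/h_{j-1}\to1$ and
$\int_{h_{j-1}}^{h_j}\alpha\to0$. So $h$, $\alpha$, $G(\alpha)$ and $M$ vary by
factors $1+o(1)$ on $[h_{j-1},h_j]$. Consequently $\omega_j/\omega_{j+1}\to1$
and, with $b=\beta(h_j)$,
\begin{equation}\label{eq:self}
\omega_jh_j=(1+o(1))\frac{2b\,M(h_j)}{G(\alpha(h_j))}
\le(1+o(1))(1-\eta)^2\,\frac{2b\,M(h_j)}{G(b)} .
\end{equation}
The last step uses that $G(t)/t^2$ is increasing.

Let $\ell(x)=\log|1-e^{-2x}|$. Unit masses at $\pm s$ contribute
$\ell(\log s-\log t)$ to $U(t)$, for $s,t>0$. Let $t$ lie in the interval
centered at $e^{h_j}$. The two intervals of index $j$ contribute at least
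$-\omega_j(h_j+1)$. For $l\ne j$, replacing $s$ and $t$ by the centers changes
the argument of $\ell$ by $O(e^{-h_0})=o(1/\xi)$. It therefore changes $\ell$
by $o(1)\min(1,e^{2(h_j-h_l)})$. Since $\beta\le1$, we have
$\sum_l\omega_l\min(1,e^{2(h_j-h_l)})\le2M(h_j)$. Thus
\begin{equation}\label{eq:U}
U(t)\ge\Sigma_j-\omega_j(h_j+1)-o(M(h_j)),\qquad
\Sigma_j=\sum_{l\le p,\ l\ne j}\omega_l\,\ell(h_l-h_j).
\end{equation}

The function $\ell$ decreases for $x<0$, and it is increasing and negative for
$x>0$. So $\ell(h_l-h_j)$ dominates $\ell(h-h_j)$ on $[h_l,h_{l+1}]$ if $l<j$,
and on $[h_{l-1},h_l]$ if $l>j$. Writing $\ell_\pm$ for the positive and
negative parts of $\ell$, we get
\begin{equation}\label{eq:Sigma}
\Sigma_j\ge(1-o(1))\int_{h_1}^\infty\ell_+(h-h_j)\,dM(h)
-(1+o(1))\int_{h_1}^\infty\ell_-(h-h_j)\,dM(h).
\end{equation}
We compare this with the classical integral
\begin{equation}\label{eq:cot}
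\int_\R\ell(x)\,be^{bx}dx=\pi\cot\frac{\pi b}2=\frac{2b}{G(b)}\ge\frac cb
\qquad(0<b\le1-\eta).
\end{equation}
The same integral with $|\ell|$ is at most $C/b$. For $T\ge1$, the range
$x<-T/b$ contributes at most $2(T+1)e^{-T}/b$.

The function $\ell_-$ is supported in $x\ge-1$. There
$M'(h_j+x)\le(1+o(1))M(h_j)\,be^{bx}$, because $\beta$ decreases and
$|h\beta'|\le\beta$. This already shows that $\Sigma_j\ge-CM(h_j)$ for every
$j$. Now let $h_j\ge2h_0$ and fix $T$. Since $bh_j\to\infty$, for
$-T/b\le x\le0$ we have $h_j+x\ge h_1$ and
$M'(h_j+x)=(1+o(1))M(h_j)\,be^{bx}$. As $T$ is arbitrary, \eqref{eq:Sigma} and
\eqref{eq:cot} give
\[
\Sigma_j\ge(1-o(1))\,\frac{2b\,M(h_j)}{G(b)} .
\]
By \eqref{eq:self} and \eqref{eq:U}, eventually $U(t)\ge0$ whenever
$h_j\ge2h_0$. If $h_j<2h_0$, then $\omega_j\le M(h_j)\le e^{h_0}$, and so
$U(t)\ge-Ch_0e^{h_0}$. Since $U$ is even, the latter bound holds on all of $K$.

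Finally, $U(\ii)\le C\sum_l\omega_le^{-2h_l}\le C$. The total mass is
$2(M(h_p)-1)$, and $\log M(h_p)\ge(1-\eta)\Psi-h_0-2$. Now \eqref{eq:comp}
gives
\[
-\log g_K(\ii)\ge(1-\eta)\Psi-2\eta\xi-o(\Psi).
\]
Since $\xi=O(\Psi)$ and $\eta$ is arbitrary, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first check (i) and (ii) with $\Gamma(k,L)$ in place of $m(k,\eps)$. In case
(i), pass to a subsequence along which $(\log L)/k\to u\in[0,\infty]$. Then
$\Lambda/k\to u$ as well. If $u>0$, apply Proposition~\ref{prop:few}. If $u=0$,
apply Propositions~\ref{prop:up} and~\ref{prop:low} with \eqref{eq:Psi2}, noting
that $k\Theta(\Lambda/k)\sim\sqrt{k\Lambda}$. In case (ii), apply the same two
propositions with \eqref{eq:Psi1}.

In both cases the asymptotic expression grows faster than $\log k$. It changes
only by a factor $1+o(1)$ when $k$ and $L$ are shifted by at most $2$. Hence
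Proposition~\ref{prop:red} gives (i) and (ii). Case (iii) follows from (ii),
because $m(k,\eps)$ is nondecreasing in $k$, $a(\gamma)\to1$ as
$\gamma\to\infty$, and $m(k,\eps)\le C/\eps$.
\end{proof}

\section{Applications}\label{sec:app}
\subsection{Comparison with the KPM}
With or without damping, the KPM of degree $m$ returns a density
$p(t)/\sqrt{1-t^2}$ of total mass one, with $\deg p\le m$. This density
annihilates $f(t)=(1-t^2)T_{2m+4}(t)$, where $T_j$ is the Chebyshev polynomial
of degree $j$. Since $|f(0)|=1$ and $|f'|\le2m+6$ on $[-1,1]$, the error for
$\mu=\delta_0$ is at least $1/(2m+6)$. On a prescribed interval $[-1,1]$, the
KPM thus needs a degree of order at least $1/\eps$ even for one cluster.

Theorem~\ref{thm:main} therefore tells how far the advantage observed in
\cite{XLS} extends in the worst case. The Lanczos method needs $\eps^{-o(1)}$
steps exactly when $k=o(\log^2(1/\eps))$. It saves a fixed power of $1/\eps$
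exactly when $k=O(\log^2(1/\eps))$.

\subsection{Polynomial approximation of $B^{-1}$}
Let $S\subset(0,\infty)$ be an interval and let $p$ be a real polynomial with
$|1-sp(s)|\le\tau<1$ on $S$. When the spectrum of $B$ lies in $S$, using $p(B)$
for $B^{-1}$ amounts to applying the Lanczos method to the pencil
$(A,p(B)^{-1})$ \cite{XLS}. Let $\hat\phi$ be the DOS of this pencil, and let
$\hat\phi_m$ be its Gaussian rule. If $(A,B)$ has $k$ distinct eigenvalues,
then with exact solves $k$ steps and a vector with equal weights recover
$\phi$ exactly.

\begin{corollary}
Let $k\ge2$.
\begin{enumerate}
\item[(i)] Suppose that $(A,B)$ has $k$ distinct eigenvalues, all in $[-1,1]$,
and that the spectrum of $B$ lies in $S$. Then $W(\phi,\hat\phi_m)\le C_k\tau$
for $m\ge2^{k-1}$.
\item[(ii)] Suppose that $sp(s)$ takes every value in $[1-\tau/2,1+\tau/2]$ on
$S$, and that $\tau$ is small enough in terms of $k$. Then there is a pencil as
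in (i) with $W(\phi,\hat\phi_m)\ge\tau^{1-\beta_k}/C_k$ for all $m<2^{k-1}$.
\end{enumerate}
\end{corollary}
\begin{proof}
The matrix $p(B)A$ is similar to $Y(B^{-1/2}AB^{-1/2})Y$, where
$Y=(Bp(B))^{1/2}$. By Ostrowski's theorem on congruences, its ordered
eigenvalues are the $\lambda_j$'s multiplied by factors in $[1-\tau,1+\tau]$.
Hence $W(\phi,\hat\phi)\le\tau$, and $\hat\phi$ is supported on $k$ intervals
of radius $\tau$. Theorem~\ref{thm:suff} gives (i).

For (ii), take the spectrum constructed in Theorem~\ref{thm:nec}, which does
not depend on $m$, with $\eps=\tau/4$. Translate it by $1/2$. Each of its
points $\hat\lambda$ is within $\tau/4$ of a cluster center
$\lambda\in[1/2,1]$, so $\hat\lambda=\lambda\,sp(s)$ for some $s\in S$. Let $B$
and $A$ be diagonal, with entries $s$ and $\lambda s$ respectively. Then
$(A,B)$ has $k$ distinct eigenvalues and $p(B)A$ has the translated spectrum.
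Now use Theorem~\ref{thm:nec} and $W(\phi,\hat\phi)\le\tau$.
\end{proof}

The hypothesis on the range of $sp(s)$ holds, for example, for the polynomial
of the Chebyshev iteration, whose residual oscillates between $-\tau$ and
$\tau$.

\section{Conclusion}\label{sec:conc}
For $k$ clusters at arbitrary positions, the Lanczos method needs $2^{k-1}$
steps in the worst case to approximate the spectral density to within a
constant multiple of their radius $\eps$. This doubling slows down when $k$ is
of order $\log\log(1/\eps)$. The cost becomes a power of $1/\eps$ when $k$ is
of order $\log^2(1/\eps)$, and the exponent is given by \eqref{eq:a}.

These results concern exact arithmetic. The extremal spectra occupy many
scales, so spectra met in practice may need far fewer steps. For growing $k$ we
have found only the leading term of $\log m(k,\eps)$, and it remains to
determine $m(k,\eps)$ up to a constant factor. It would also be of interest to
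adapt Section~\ref{sec:many} to spectra on one side of the origin, with the aim
of finding the sharp exponent in the problem of \cite{MMS}.

\end{document}
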